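# A Short Proof of Universal Approximation by a Sparse Shortcut Topology

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fan *et al.* showed that a chain of ReLU layers with shortcuts to the output approximates every continuous function, using width one on $[0,1]$ and width $2n^2+n$ on $[0,1]^n$. Their multivariate proof rests on the Kolmogorov-Arnold theorem. We prove both statements in a few lines from uniform continuity alone, and the width drops to $n+1$. We also revisit their margin bound for DenseNet. For general Lipschitz activation maps that bound is false. We give a short proof of a corrected bound with the same constants, which implies the original one under an explicit condition on the spectral norms.

**Impact Statement**—Narrow networks are usually shown to be universal by importing a representation theorem or by a geometric induction. The argument here needs one inequality and one recursion, and all weights are explicit.

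**Index Terms**—Shortcut network, universal approximation, bounded width, margin bound

## I. INTRODUCTION

Shortcuts are a standard part of deep architectures, and it is natural to ask what they add to a plain chain of layers. Fan *et al.* [1] studied this question for a sparse topology, in which each layer feeds only the next layer and the output. The result that they call their main one is that width one suffices to approximate every univariate continuous function [1, Proposition 1]. Its multivariate form is a universal approximator of width $2n^2+n$ [1, Proposition 2]. These two statements are our primary target.

Our proof is based on a simple observation. A continuous function is close to the lower envelope of finitely many steep, congruent paraboloids placed on its graph. Two such paraboloids differ by an affine function, so one neuron per layer can follow the envelope, up to a common quadratic term. A second envelope, which is almost zero, cancels that term.

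The only result of [1] labeled as a theorem is a margin bound for DenseNet [1, Theorem 1], so we treat it too. We do not prove it in its stated generality, because it has a counterexample.

This paper makes three contributions. 1) We prove the approximation results of [1] at full strength, without quoting any approximation or representation theorem (Section III). 2) We correct the margin bound, recover the original bound in an explicit range, and give the counterexample (Section IV). 3) By a separate argument, we show that the smallest sufficient width for the topology is exactly $n$ (Section V). Section III does not depend on the later sections.

## II. RELATED WORK

Several proofs of width-bounded approximation are known. Hanin [2] obtained width $n+2$ by rearranging a one-hidden-layer network, which presupposes the classical universal approximation theorem. Kidger and Lyons [3] built on the same reduction. Hanin also obtained width $n+3$ by triangulating the cube and quoting the representation of piecewise affine functions as differences of convex ones. Hanin and Sellke [4] gave a self-contained proof for width $n+1$, in which the region of good approximation is enlarged by attaching small cones to a ball.

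The work closest to our proof is [2] and that of Siahkamari *et al.* [5]. From [2] we take the computation of a running extremum by one neuron per layer, written here as Lindley's recursion from queueing theory. In [5], finite data are interpolated by a difference of two max-affine functions, obtained by adding and subtracting a quadratic. The envelope itself is a discrete Moreau envelope, and inequality (2) below is familiar from the proof of Korovkin's theorem. Our contribution is to notice that (2) controls such a difference on the whole cube in one line, which removes the representation theorems and the geometric induction.

Regarding generalization, we follow the covering method of Bartlett *et al.* [6], which is based on Maurey's sampling argument. Graf *et al.* [7] also gave covering bounds for concatenations. Unbiased layerwise compression was used by Daniely and Granot [8] and by Shamir [9], and the fact that its errors add in squares appears in [9].

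## III. EXPRESSIVITY

Write $t^+=\max(t,0)$. A network of the sparse shortcut topology has input $h_0=x$ and hidden layers $h_k=(U_kh_{k-1}+v_k)^+$ for $k=1,\dots,D$. Its output is an affine function of $(h_0,\dots,h_D)$. As in [1], its width is the largest number of neurons in a hidden layer.

### A. Univariate continuous function approximation

**Proposition 1:** For every continuous $g:[0,1]\to\mathbb R$ and every $\delta>0$, some network $G$ of this topology with width one satisfies $\sup_{[0,1]}|g-G|<\delta$.

**Analysis:** The chain $R_0=x^+$, $R_j=(R_{j-1}-1/N)^+$ computes $R_j=(x-j/N)^+$. Thus $N(R_{j-1}-R_j)$ is the ramp that rises from $0$ to $1$ across $[\frac{j-1}N,\frac jN]$, and

$$
G=g(0)+\sum_{j=1}^{N}\Big(g\big(\tfrac jN\big)-g\big(\tfrac{j-1}N\big)\Big)\,N(R_{j-1}-R_j) \tag{1}
$$

is the piecewise linear interpolant of $g$. By uniform continuity, its error is below $\delta$ for large $N$. ∎

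**Remark 1:** This is the classical hinge expansion, which also underlies [1]. Putting the slopes on the shortcuts removes the sign cases and the inverse transforms used there.

### B. Width-bounded universal approximator

**Proposition 2:** For every continuous $f:[0,1]^n\to\mathbb R$ and every $\delta>0$, some network $W$ of this topology with width $n+1\le 2n^2+n$ satisfies $\sup_{[0,1]^n}|f-W|<\delta$.

**Analysis:** Let $\epsilon=\delta/3$. Choose $h>0$ such that $|f(x)-f(z)|\le\epsilon$ whenever $\|x-z\|\le h$. With $K=2\max|f|/h^2$, all points $x,z$ of the cube satisfy

$$
|f(x)-f(z)|\le\epsilon+K\|x-z\|^2. \tag{2}
$$

Take a grid $z_1,\dots,z_m$ in the cube so fine that the functions $q_j(x)=K\|x-z_j\|^2$ satisfy $\min_jq_j\le\epsilon$ on the cube. Put

$$
p_j=f(z_j)+q_j,\qquad W=\min_j p_j-\min_j q_j .
$$

By (2), $f-\epsilon\le p_j\le f+\epsilon+2q_j$. Taking minima over $j$ and subtracting $\min_jq_j$ gives

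$$
|W-f|\le\epsilon+\min_jq_j\le2\epsilon<\delta .
$$

It remains to compute $W$. Each difference $p_j-p_{j-1}$ is affine in $x$, and $x^+=x$ on the cube. Hence layer $j$ can hold the $n+1$ values $(x,r_j)$, where

$$
r_1=0,\qquad r_j=(r_{j-1}+p_j-p_{j-1})^+ . \tag{3}
$$

By induction, $r_j=p_j-\min_{i\le j}p_i$. Let the next $m$ layers hold $(x,r'_j)$, defined in the same way from the $q_j$. Since $p_m-q_m=f(z_m)$, the output $f(z_m)-r_m+r'_m$ equals $W$. ∎

**Remark 2:** The network uses a single shortcut, which carries $r_m$. If that shortcut is counted as a neuron, we get a plain feedforward network of width $n+2$, which is still at most $2n^2+n$.

### C. A family of networks

The family $\Omega^N$ of [1] consists of the acyclic networks with one input and $N$ hidden neurons in which each hidden neuron has one inbound edge, and the input and all hidden neurons are wired to the output.

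**Proposition 3:** For every continuous $g:[0,1]\to\mathbb R$ and every $\delta>0$, there is an $N$ such that each topology in $\Omega^N$, suitably weighted, approximates $g$ with uniform error below $\delta$.

**Analysis:** Number the hidden neurons $0,\dots,N-1$ so that parents precede children. On $[0,1]$, the input equals $R_0$, and $R_j=(R_i-(j-i)/N)^+$ for all $i\le j$. So neuron $j$ can compute $R_j$ whatever its parent is. Since $R_N=0$ on $[0,1]$, the output can realize (1). ∎

## IV. GENERALIZATION BOUND ANALYSIS

In this section, $n$ is the number of i.i.d. labeled samples and $\|\cdot\|$ is the entrywise Euclidean norm. The columns of $Z_0$ are the sample inputs. A DenseNet stacks its features by the rule

$$
Z_i=[\,Z_{i-1};\ \sigma_i(A_iZ_{i-1})\,],\qquad i=1,\dots,L,
$$

and its output $F$ is the last block. A linear output layer, as in [1], is the case $\sigma_L=\mathrm{id}$.

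As in [6], on which [1] builds, each $\sigma_i$ is a fixed $\rho_i$-Lipschitz map on vectors with $\sigma_i(0)=0$. It is applied to each column. The matrix $A_i\in\mathbb R^{d_i\times n_i}$ has spectral norm at most $s_i$, and the Euclidean norms of its rows sum to at most $b_i$. All these bounds are positive.

The margin of $F$ at $(x,y)$ is $F(x)_y-\max_{j\ne y}F(x)_j$. The ramp loss of a margin $t$ is $\min\{1,(1-t/\gamma)^+\}$, and $\hat{\mathcal R}_\gamma(F)$ is its sample mean. We consider statements of the following form: with probability at least $1-\delta$, if $\|Z_0\|\le B$, then every such network satisfies

$$
\Pr\{\arg\max_jF(x)_j\ne y\}-\hat{\mathcal R}_\gamma(F)\le\frac8{n^{3/2}}+3\sqrt{\frac{\ln(1/\delta)}{2n}}+\frac{36B\ln n}{\gamma n}\,C. \tag{4}
$$

Put $t_i=\rho_is_i$, $\lambda_i=\sqrt{1+t_i^2}$ and $w_i=\rho_ib_i\sqrt{\ln(2d_in_i)}$, and define

$$
C_q=\Big(\sum_i\Big[w_i\prod_{j\ne i}(1+t_j)\Big]^q\Big)^{1/q},\qquad C_*=\sum_iw_i\prod_{j\ne i}\lambda_j .
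$$

Theorem 1 of [1] asserts (4) with $C=C_2$.

**Theorem 1:** The bound (4) holds with $C=C_*$, and hence with $C=C_1$. It holds with $C=C_2$ whenever

$$
\sum_i\prod_{j\ne i}\frac{1+t_j^2}{(1+t_j)^2}\le1. \tag{5}
$$

**Preliminaries:** For $T\subset\mathbb R^n$, let $\mathrm{Rad}(T)=\mathbb E\sup_{v\in T}\langle\zeta,v\rangle$, where $\zeta$ is uniform on $\{\pm1\}^n$. We use two standard facts.

1. With probability at least $1-\delta$, the left side of (4) is at most $\frac2n\mathrm{Rad}(T)+3\sqrt{\ln(1/\delta)/(2n)}$ for all networks, where $T$ is the set of their vectors of ramp losses on the sample [6, Lemma 3.1].
2. A finite set $T$ of vectors of norm at most $a$ has $\mathrm{Rad}(T)\le a\sqrt{2\ln|T|}$ (Massart's lemma).

**Analysis:** *Covering.* Let $B_i=B\lambda_1\cdots\lambda_i$, so that $\|Z_i\|\le B_i$. Let $\beta_i=w_i/\lambda_i$ and $S=\sum_i\beta_i$, so that $B_LS=BC_*$. Given $\epsilon>0$, set

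$$
m_i=\frac{2B_L^2S\beta_i}{\epsilon^2\ln(2d_in_i)} .
$$

Starting from $\hat Z_0=Z_0$, we construct matrices $\hat Z_i$ of norm at most $B_i$, with errors $\Delta_i=\|\hat Z_i-Z_i\|$.

Write row $l$ of $\hat Z_{i-1}$ as $a_lu_l$, where $a_l\ge0$ and $u_l$ is a unit row vector (a fixed one if $a_l=0$). With $e_k$ the standard basis vectors,

$$
A_i\hat Z_{i-1}=\sum_{k,l}(A_i)_{kl}\,a_l\,e_ku_l,\qquad \sum_{k,l}|(A_i)_{kl}|\,a_l\le b_iB_{i-1},
$$

by the Cauchy-Schwarz inequality. So $A_i\hat Z_{i-1}$ is the mean of a random matrix with the $2d_in_i$ possible values $\pm b_iB_{i-1}e_ku_l$. If $m_i\ge1$, let $Y$ be the average of $\lfloor m_i\rfloor\ge m_i/2$ independent copies. The bias-variance identity gives

$$
\mathbb E\|Y-A_iZ_{i-1}\|^2\le s_i^2\Delta_{i-1}^2+2b_i^2B_{i-1}^2/m_i .
$$

If $m_i<1$, then $Y=0$ obeys the same bound, because $\|A_iZ_{i-1}\|\le b_iB_{i-1}$.

Fix an outcome $Y$ that obeys the bound, and let $\hat Z_i$ be the projection of $[\hat Z_{i-1};\sigma_i(Y)]$ onto the ball of radius $B_i$. The projection does not increase the distance to $Z_i$, so

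$$
\frac{\Delta_i^2}{B_i^2}\le\frac{\lambda_i^2\Delta_{i-1}^2+2\rho_i^2b_i^2B_{i-1}^2/m_i}{B_i^2}=\frac{\Delta_{i-1}^2}{B_{i-1}^2}+\frac{\beta_i}{S}\cdot\frac{\epsilon^2}{B_L^2}.
$$

Summing over $i$ gives $\Delta_L\le\epsilon$. Given $\hat Z_{i-1}$, the matrix $\hat Z_i$ lies in a list of at most $(2d_in_i)^{m_i}$ candidates that does not depend on the weights. Hence the outputs have an $\epsilon$-cover of log-size at most $2(BC_*/\epsilon)^2$.

*Chaining.* The ramp loss is $\sqrt2/\gamma$-Lipschitz in the output. So the set $T\subset[0,1]^n$ of loss vectors has $\epsilon$-covers of log-size at most $Q^2/\epsilon^2$, where $Q=2BC_*/\gamma$. Use the radii $\epsilon_j=4^{-j}\sqrt n$ for $0\le j\le J=\lfloor\log_4n^{3/2}\rfloor$, with the cover $\{0\}$ for $j=0$.

Each vector of $T$ is a sum of $J$ differences of successive approximations and a remainder of norm at most $\epsilon_J\le4/n$. The $j$th differences have norm at most $5\epsilon_j$ and form a set of log-size at most $\frac{17}{16}Q^2/\epsilon_j^2$. By the second fact, each level contributes at most $5\sqrt{17/8}\,Q\le8Q$. Since $J\le\frac98\ln n$,

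$$
\mathrm{Rad}(T)\le9Q\ln n+4/\sqrt n .
$$

The first fact now gives (4) with $C=C_*$. Finally, $C_*\le C_1$ because $\lambda_j\le1+t_j$, and (5) gives $C_*\le C_2$ by the Cauchy-Schwarz inequality. ∎

**Remark 3:** Condition (5) holds at every depth if all $t_i=1$. It also holds if $L\ge17$ and all $t_i\in[0.1,10]$, since each factor is then at most $101/121$. Moreover, setting shortcut blocks of $A_i$ to zero increases neither of its two norms, and $C_*$ is monotone in both. Thus the sparse topology has a bound no larger than the dense one, as in [1, Proposition 4].

**Proposition 4:** For every $q>1$, and in particular for $q=2$, the bound (4) with $C=C_q$ is false in general.

**Insight:** We spread a description of the sample over many weak layers with an error-correcting code. One later layer decodes it.

**Analysis:** We need two elementary tools. First, for every $\ell$ there is a map

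$$
E:\{\pm1\}^\ell\to\{\pm(8\ell)^{-1/2}\}^{8\ell}
$$

that sends distinct strings to unit vectors at distance at least $1$. This is Gilbert's greedy construction: by Hoeffding's inequality, each chosen codeword excludes at most a fraction $e^{-\ell}<2^{-\ell}$ of the candidates.

Second, let $P$ be a finite set of vectors whose norms and mutual distances are at least $1$. For any $\psi:P\to\{\pm1\}$ and $\tau>0$, the map

$$
v\mapsto e_1\sum_{z\in P}\psi(z)\,(\tau-2\|v-\tau z\|)^+ \tag{6}
$$

vanishes at $0$ and sends $\tau z$ to $\tau\psi(z)e_1$. It is $2$-Lipschitz, because its terms are nonzero on disjoint balls.

Let $p\ge24$ be even, and put $m=8p$, $L=m+2$ and $\gamma=m^{-1/2}$. Since $p^5\le2^p$, we can choose distinct codewords $\xi_{aj}\in\mathbb R^m$ for $1\le a\le p^4$ and $1\le j\le p$. The input is uniform on the $p^5$ points $(1,\xi_{aj})$. There are two classes, and the label is always $1$. Take $n=p^5/2$ and $B=\sqrt{2n}$.

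Before drawing the sample, use (6) to fix $2$-Lipschitz activations such that

$$
\sigma_i\big(\tfrac1m(E(u),\xi_{aj})\big)=\tfrac1m u_ae_1\quad(i\le m),\qquad
\sigma_{m+1}\big(\gamma(E(v),\xi_{aj})\big)=\gamma v_je_1
$$

for all $u\in\{\pm1\}^{p^4}$, $v\in\{\pm1\}^p$ and $(a,j)$. Let $\sigma_L$ be either the identity or coordinatewise clipping to $[-1,1]$.

Given the sample, define $v^a\in\{\pm1\}^p$ by letting $v^a_j=1$ exactly when $(1,\xi_{aj})$ was drawn. Define $u^i\in\{\pm1\}^{p^4}$ by $u^i_a=\sqrt m\,E(v^a)_i$. Choose the weights as follows.

1. For $i\le m$, the matrix $A_i$ reads only the input and maps $(x_0,\xi)$ to $\frac1m(x_0E(u^i),\xi)$. We may take $s_i=1/m$ and $b_i=(\sqrt8\,p^2+m)/m\le p$. On the input $(1,\xi_{aj})$, the first output of this layer is $u_a^i/m=\gamma E(v^a)_i$.
2. The matrix $A_{m+1}$ copies these $m$ numbers and appends $\gamma\xi_{aj}$. We may take $s_{m+1}=1$ and $b_{m+1}=2m$. The first output of this layer is $\gamma v^a_j$.
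3. The matrix $A_L$ copies that number to give $F=(\gamma v^a_j,0)$, with $s_L=b_L=1$.

This network has zero ramp loss on the sample and misclassifies every unseen point. So the left side of (4) is at least $1/2$ for every sample.

On the other hand, $\prod_i(1+t_i)\le6e^2$, and $w_i=O(p\sqrt{\ln p})$ because all dimensions are polynomial in $p$. Hence $C_q=O(p^{1+1/q}\sqrt{\ln p})$, while $B\ln n/(\gamma n)=O(p^{-2}\ln p)$. For fixed $\delta\in(0,1)$ and $q>1$, the right side of (4) therefore tends to $0$ as $p\to\infty$. ∎

**Remark 4:** The maps (6) satisfy the stated hypotheses of [1] and [6], but they do not act coordinatewise. If one adds the hypothesis that the activations are coordinatewise, we neither prove nor refute the bound with $C_2$ outside the range (5). For chains with such activations, Shamir [9] obtained a sample complexity that is additive over the layers up to logarithms, with a quartic dependence on the inverse accuracy.

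## V. DISCUSSION

Let $n$ again denote the input dimension. Without shortcuts, width $n$ is not enough for universal approximation [4]. Proposition 1 shows that shortcuts save one neuron when $n=1$. The same is true in every dimension, because (1) is essentially a Riemann sum for the integral of $g'$, and such a sum can be taken along a path. The sweep by small caps below resembles the geometry of [4], although here the layers move the input.

**Proposition 5:** Proposition 2 holds with width $n$, and with no smaller width.

**Analysis:** Scale the cube into the unit ball. By the Weierstrass theorem, we may assume that $f$ is a polynomial. Let $K$ be a Lipschitz constant of $\nabla f$ on the ball. Fix $\eta\in(0,1)$ and put $c=1-\eta^2/2$. For a unit vector $u$ and $0<a\le1$, consider the step

$$
x'=x-tu,\qquad t=(u\cdot x-ca)^+,\qquad \|x\|\le a .
$$

One layer of width $n$ performs this step. Indeed, $x'$ is an affine function of the neurons $(ca-u\cdot x)^+=ca-u\cdot x'$ and $(1+v\cdot x)^+=1+v\cdot x'$, where $v$ runs over an orthonormal basis of $u^\perp$.

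If $t>0$, then $\|x\|^2-\|x'\|^2=2cat+t^2\ge at$, so $t\le2(\|x\|-\|x'\|)$. Every point $y$ between $x'$ and $x$ has $\|y\|\le a$ and $u\cdot y\ge ca$, so $\|y-au\|\le\eta$. Therefore

$$
|f(x)-f(x')-\nabla f(au)\cdot(x-x')|\le2K\eta\,(\|x\|-\|x'\|), \tag{7}
$$

and this is trivial if $t=0$.

Choose finitely many $u$ whose open caps $\{u\cdot x>c\}$ cover the unit sphere, and apply their steps in turn with $a=1$. Every move lowers the norm, and every unit vector is moved. By compactness, this sweep maps the unit ball into the ball of some radius $\theta\in(0,1)$. Perform $M$ sweeps, with $a=1,\theta,\dots,\theta^{M-1}$. The resulting path $x=x_0,\dots,x_D$ ends with $\|x_D\|\le\theta^M$. The shortcuts can output

$$
W(x)=f(0)+\sum_{k=1}^D\nabla f(a_ku_k)\cdot(x_{k-1}-x_k),
$$

where $a_k,u_k$ are the parameters of step $k$. Summing (7) gives $|f(x)-W(x)|\le2K\eta+|f(x_D)-f(0)|$. This is uniformly small if we first take $\eta$ small and then $M$ large.

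Conversely, if the first layer has fewer than $n$ neurons, all hidden layers are constant along some direction. Then $W$ is affine on a segment of length one through the center of the cube, where it misses $\|x\|^2$ by at least $1/8$ at some point. ∎

## VI. CONCLUSION

The approximation results of [1] follow from uniform continuity and the recursion $r\mapsto(r+\text{affine})^+$, with no representation theorem. The margin bound of [1] holds under condition (5). It holds in general once its $\ell_2$ sum over the layers is replaced by an $\ell_1$ sum, and no larger exponent works for general Lipschitz activation maps. Whether the $\ell_2$ form always holds for coordinatewise activations is left open.
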